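# The Limits of Voting by Demonstrating

Claude

*Autonomous unpublished manuscript*

## Abstract

When humans vote by demonstrating, a liar has to perform an action she likes less. We determine how much manipulation this cost can remove. In our setting, $N\ge2$ humans separately make $T$ pulls each among $M$ arms, and a robot that only watches then pulls one arm. A reward function is manipulable if always pulling its best arm is not a dominant strategy. Put $x=(\ln M)/T$. We prove that under every anonymous, unanimous, deterministic mechanism, the manipulable reward functions fill a proportion at least
$$(1-o(1))\Big(1-\frac{x}{e^x-1}\Big)$$
of the simplex as $M\to\infty$, uniformly in $N$ and $T$. A simple mechanism attains this bound. If the mechanism must also follow majorities and $N\ge3$, the asymptotic optimum is $1-e^{-x}$. With one demonstration, the best anonymous, Pareto efficient, deterministic mechanism leaves only a proportion $(1+o(1))\sqrt{\pi/M}$ non-manipulable. For anonymous, Pareto efficient, randomized mechanisms we give bounds that are tight up to constant factors.

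## 1 Introduction

A robot that learns from several people and then acts for all of them gives each a reason to mislead it. If people simply announce their preferences, Gibbard's theorem makes this essentially unavoidable (Gibbard, 1973). Fickinger et al. (2020a), who introduced *multi-principal assistance games*, observed that demonstrations are different. A demonstrator collects the reward of whatever she does, so a misleading demonstration costs her something.

They measured this effect by the proportion of reward functions that are manipulable. For plurality with three humans, three arms and random tie-breaking, one demonstration lowers it from $1/3$ to $1/9$ (Fickinger et al., 2020a, Theorem 8, as restated in 2020b, Proposition 4). They also showed that enough demonstrations make plurality truthful when each human's best arm leads by a fixed margin. This leaves open whether the effect survives with many arms, and whether another mechanism makes better use of it.

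We answer both questions for a robot that watches separate demonstrations and receives no other messages. We begin with lower bounds. An anonymous, unanimous, deterministic mechanism needs on the order of $\ln M$ demonstrations per human before a constant proportion of reward functions becomes non-manipulable, whatever the number of humans. We find the entire limiting curve. Under Pareto efficiency we also prove a bound for each individual list of reward values, which gives sharp asymptotics for a fixed number of demonstrations.

We then give matching mechanisms. A variant of plurality is asymptotically optimal among deterministic mechanisms that follow majorities. When demonstrations are plentiful, dropping the majority requirement halves the manipulable proportion.

The lower bounds rest on one structural fact. For almost every pair of arms, a human who is nearly indifferent between them can gain a lot by lying, for at least one of the two ways of ordering them. Among $k$ nearly tied favorites, then, typically at most one can be the best arm of a non-manipulable reward function.

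### 1.1 Related Work

**Voting by Demonstrating.** The model and the measure come from Fickinger et al. (2020a,b). Their results on this measure are the three-arm calculation and sufficient conditions for truthfulness. We know of no earlier lower bound on it that ranges over mechanisms.

**Minimal Manipulability.** Without a cost of lying, Maus et al. (2007) minimize the number of manipulable ballot profiles over anonymous, surjective, tops-only rules. Friedgut et al. (2011) and Mossel and Rácz (2015) bound the probability that a random ballot profile is manipulable. Berker et al. (2026) ask how many truthful votes a lie is worth. Our measure draws one human's cardinal rewards, takes the worst case over the others, and charges her for the lie.

**Restricted Domains.** Aswal et al. (2003) and Sato (2010) derive dictatorship from graphs of alternatives that can occupy the top two positions. Our Lemmas 2 and 4 follow this idea, but must work with much less than strategyproofness. Our optimal mechanism extends the leftmost-peak rule, one of Moulin's (1980) rules, to sequences of demonstrations.

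**Randomized Voting.** The closest work to Theorem 3 is Lederer (2025). He shows that an efficient rule cannot be much more decisive than random dictatorship if it is strategyproof for voters who are nearly indifferent between their top two alternatives. We bound the proportion of manipulable reward functions when lies are costly, using an approximate form of Gibbard's (1977) locality condition.

## 2 Impossibility Results for Voting by Demonstrating

### 2.1 The Demonstration Game

There are $N\ge2$ humans and $M\ge3$ arms. Each human pulls a sequence $s\in[M]^T$, where $T\ge1$, without seeing the others. A *mechanism* $\mathcal M$ maps the $N$ sequences to an arm $a_R$, possibly at random. A human with reward function $u$ maximizes the expectation of
$$\sum_{t=1}^T u(s_t)+u(a_R).$$
Any reward from the other humans' pulls would add a term she cannot affect. Throughout, $x=(\ln M)/T$.

A human *votes for* $a$ if she pulls $a$ all $T$ times. Let $F(z)$ be the robot's choice when the votes are $z\in[M]^N$.

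**Definition 1.** A mechanism is

- *anonymous* if it is invariant under permutations of the humans;
- *unanimous* if $F(a,\dots,a)=a$ for every $a$;
- *Pareto efficient* if $F(z)\in\{z_1,\dots,z_N\}$ for every $z$;
- *majoritarian* if $F(z)=a$ whenever more than $N/2$ humans vote for $a$.

For randomized mechanisms, the last three conditions must hold with probability one. The third is ordinary Pareto efficiency under truthful play, because an arm with no votes could be everyone's worst.

**Definition 2 (Manipulable reward function).** Fix an anonymous mechanism. A reward function with unique best arm $a$ is *manipulable* if, against some sequences of the others, some sequence earns strictly more than voting for $a$. We write $\mu(\mathcal M)$ for the probability of this when $u$ is uniform on the simplex $\{u\ge0:\sum_a u(a)=1\}$.

Under unanimity, a manipulable reward function has no dominant strategy at all. Indeed, when everyone else votes for its best arm, the only best response is to do the same.

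### 2.2 Manipulability of Deterministic Mechanisms

**Theorem 1.** *For every $\varepsilon>0$ there is $M_0$ such that, for all $M\ge M_0$, $N\ge2$ and $T\ge1$, every anonymous, unanimous, deterministic mechanism satisfies*
$$\mu(\mathcal M)\ge(1-\varepsilon)\Big(1-\frac{x}{e^x-1}\Big).$$
*If it is also majoritarian and $N\ge3$, then $\mu(\mathcal M)\ge(1-\varepsilon)(1-e^{-x})$.*

Intuitively, a successful lie gains about $\ln M$ times the average reward. The number of arms close enough to the best to be worth lying for, counting the best itself, is then roughly geometric with mean $e^x$. Its reciprocal has mean $x/(e^x-1)$.

Under Pareto efficiency this intuition holds for each list of values. For $v_1>\dots>v_M$ and $1\le\ell<M$, define
$$K_\ell(v)=\#\{j:\ T(v_1-v_j)<v_j-v_{M-\ell+1}\}.$$
This counts the arms worth voting for if doing so displaces one of the $\ell$ worst arms.

**Theorem 2.** *Fix an anonymous, Pareto efficient, deterministic mechanism. Assign any values $v_1>\dots>v_M$ to the arms in uniformly random order. For every $1\le\ell<M$, the resulting reward function is non-manipulable with probability at most*
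$$\frac1{K_\ell(v)}+\frac{C\ln(2\ell)}{\ell},$$
*where $C$ is an absolute constant.*

### 2.3 Manipulability of Randomized Mechanisms

Copying a random human is never manipulable, so a lower bound must depend on the distance from that mechanism. Let $F_c(z)$ be the probability of choosing $c$, and let $n_c(z)$ be the number of votes for $c$. Call a mechanism *$\delta$-far from random dictatorship* if every set $S$ of three arms has some $z\in S^N$ and $c\in S$ with $|F_c(z)-n_c(z)/N|\ge\delta$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for every anonymous, Pareto efficient, randomized mechanism. If it is $\delta$-far from random dictatorship, then $\mu(\mathcal M)\ge c_0\min\{1,\delta x/N\}$. If it is majoritarian and $N\ge3$, then $\mu(\mathcal M)\ge c_0\min\{1,x\}$.*

## 3 Mechanism Design for Voting by Demonstrating

### 3.1 Optimal Mechanisms

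The plurality mechanism of Fickinger et al. (2020a) takes a human's most frequent arm as her ballot, so $\lfloor T/2\rfloor+1$ pulls suffice to change it. The next two mechanisms make a useful lie cost all $T$ pulls.

**Example 1 (Minimax).** A human's ballot is the largest index she pulls. The robot pulls the smallest ballot.

**Example 2 (Strict Plurality).** The robot discards every non-constant sequence. It pulls the arm with the most votes, breaking ties toward the smallest index.

Both are anonymous, Pareto efficient and deterministic. Strict plurality is also majoritarian.

**Theorem 4.** *For all $M\ge3$, $N\ge2$ and $T\ge1$,*
$$\mu(\text{minimax})\le1-\frac{x}{e^x-1},\qquad \mu(\text{strict plurality})\le1-e^{-x}.$$
*Moreover, any distinct values $v$, assigned in uniformly random order, are non-manipulable under minimax with probability at least $1/K_1(v)$.*

Both bounds of Theorem 1 are therefore asymptotically attained. Expanding them at $x=0$ gives the price of following majorities.

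**Corollary 1.** *Let $M\to\infty$ and $T/\ln M\to\infty$. The least value of $\mu$ over anonymous, unanimous, deterministic mechanisms is $(1+o(1))(\ln M)/(2T)$. Over those that are also majoritarian, with $N\ge3$, it is $(1+o(1))(\ln M)/T$.*

### 3.2 Few Demonstrations or Few Arms

For fixed $T$, almost every reward function becomes manipulable as $M$ grows. Theorem 2 determines how many escape.

**Theorem 5.** *Fix $T\ge1$ and let $M\to\infty$. Uniformly in $N\ge2$, the largest value of $1-\mu$ over anonymous, Pareto efficient, deterministic mechanisms is*
$$(1+o(1))\,\Gamma\Big(\frac1{T+1}\Big)\,M^{-1/(T+1)}.$$
*Minimax attains this asymptotic value. For $T=1$ it is $(1+o(1))\sqrt{\pi/M}$.*

For three arms the deterministic problem has an exact answer.

**Theorem 6.** *Let $M=3$. For all $N\ge2$ and $T\ge1$, the least value of $\mu$ over anonymous, unanimous, deterministic mechanisms is $1/(12T+6)$. For $N=3$, every anonymous majoritarian mechanism, even a randomized one, has $\mu\ge1/(6T+3)$.*

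Thus the proportion $1/9$ of Fickinger et al. is optimal among anonymous majoritarian mechanisms, while minimax achieves $1/18$.

### 3.3 Sampling the Demonstrators

Strict plurality matches the second bound of Theorem 3 up to a constant. Sampling matches the first.

**Theorem 7.** *Let $0<\delta\le1/4$. With probability $4\delta$, run minimax on a uniformly random pair of humans. Otherwise, copy the first pull of a uniformly random human. This mechanism is anonymous, Pareto efficient and $\delta$-far from random dictatorship, and it has $\mu\le8\delta x/N$.*

## 4 Conclusion and Future Work

For an anonymous, unanimous, deterministic robot that only watches, the least manipulable proportion is asymptotically a function of $(\ln M)/T$ alone. Several questions remain. We do not know whether Theorem 5 holds with unanimity in place of Pareto efficiency, or whether free messages alongside the demonstrations can beat Theorem 1. Minimax also favors arms of small index, and we have not studied the trade-off between manipulability and social welfare.

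## Appendix

### A Preliminaries

Manipulability is invariant under scaling. To compute $\mu$ we may therefore draw the rewards as independent standard exponentials. Let $v_1>\dots>v_M$ be their values, and let $a_j$ be the arm of rank $j$. The ranking is uniform and independent of $v$.

By Rényi's (1953) representation, $v_j=\sum_{i=j}^M E_i/i$ for independent standard exponentials $E_i$. Hence $v_1-v_j$ is independent of $(v_j,\dots,v_M)$ and is distributed as the maximum of $j-1$ exponentials:
$$\Pr[v_1-v_j<t]=(1-e^{-t})^{j-1}\qquad(t>0).\tag{1}$$

Put $q=1-e^{-x}$. For a random positive integer $J$, telescoping gives the first identity below. The series $\sum_{i\ge1}q^i/i=x$ gives the second.
$$\mathbb E\Big[1-\frac1J\Big]=\sum_{j\ge2}\frac{\Pr[J\ge j]}{j(j-1)},\qquad \sum_{j\ge2}\frac{q^{j-1}}{j(j-1)}=1-\frac x{e^x-1}.\tag{2}$$

Write $F(a,z)$ for the outcome when one human votes for $a$ and the others vote $z\in[M]^{N-1}$. For deterministic $F$, a reward function with best arm $a$ is manipulable if, for some $b$ and $z$,
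$$u(F(b,z))-u(F(a,z))>T\,(u(a)-u(b)).\tag{3}$$
For $a\ne b$, define
$$W(a,b)=\{c\notin\{a,b\}:\ F(a,z)=c\text{ and }F(b,z)\in\{a,b\}\text{ for some }z\}.$$
If $c\in W(a,b)$, the left side of (3) can be made at least $u(b)-u(c)$.

**Lemma 1.** *For $N\ge2$, there are no functions $m_1,m_2,m_3:\{0,\dots,N\}\to\{0,1\}$ that vanish at $0$ and satisfy $m_1(i)+m_2(j)+m_3(k)=1$ whenever $i+j+k=N$.*

*Proof.* Comparing $(i+1,j,0)$ with $(i,j,1)$ gives $m_1(i+1)-m_1(i)=m_3(1)$. Thus $1=m_1(N)=Nm_3(1)$, which is impossible. ∎

### B Proof of Theorem 1

Let $L=\lceil M/\ln M\rceil$ and $r=\lceil\ln^2M\rceil$. Fix an integer $k\ge2$, and take $M$ large enough that $k\le r<L$. Every $o(1)$ below depends only on $M$ and $k$.

Let $D(a,b)$ be the set of arms $d\notin\{a,b\}$ such that $F(b,z)=d$ and $F(a,z)\notin\{a,b,d\}$ for some $z$. Call $(a,b)$ an *arc* if $W(a,b)\ne\emptyset$ or $|D(a,b)|\ge L$. Call $\{a,b\}$ *quiet* if neither $(a,b)$ nor $(b,a)$ is an arc.

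**Lemma 2.** *There are $o(M^2)$ quiet pairs.*

*Proof.* Let $\{a,b\}$ be quiet, and let one human switch between $a$ and $b$. Since $W(a,b)=W(b,a)=\emptyset$, the switch does not change whether the outcome lies in $\{a,b\}$. Consequently, for $d\notin\{a,b\}\cup D(a,b)\cup D(b,a)$, it does not change whether the outcome is $d$.

Suppose a set $S$ of four arms forms a cycle of quiet pairs, and none of the eight corresponding sets $D(\cdot,\cdot)$ meets $S$. Every profile in $S^N$ can be reached from a unanimous one by switches along the cycle. These switches keep the outcome in $S$, so $F$ maps $S^N$ into $S$.

For $d\in S$, the other three arms form a path, and switches along that path do not change whether $d$ wins. By anonymity, whether $d$ wins on $S^N$ depends only on its number of votes. By unanimity, it loses when that number is zero. Restricting the votes to three arms of $S$ contradicts Lemma 1. So no such $S$ exists.

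Now suppose there are $\rho M^2/2$ quiet pairs. Two applications of Cauchy–Schwarz give at least $\rho^4M^4$ closed walks of length four along quiet pairs. At most $2M^3$ of them repeat an arm. In each remaining walk, one of eight sets of size less than $L$, determined by two consecutive arms, contains one of the other two arms. There are at most $16LM^3$ such walks. Hence $\rho^4\le(2+16L)/M=o(1)$. ∎

Given the ranking, call $(a,b)$ *valuable* if, for some $z$, the arm $F(b,z)$ has rank at most $r$ and the arm $F(a,z)$ has rank greater than $L$.

**Lemma 3.** *Let $(a,b)$ be an arc and $2\le j\le k$. Given $(a_1,a_j)=(a,b)$, the arc is valuable with probability $1-o(1)$.*

*Proof.* The other arms are uniformly ordered in the remaining ranks. If $W(a,b)\neq\emptyset$, fix $c\in W(a,b)$. It suffices that $c$ has rank greater than $L$, which fails with probability at most $L/(M-2)$.

Otherwise $D=D(a,b)$ has at least $L$ members. For each $d\in D$, fix a witness $z$ and put $c(d)=F(a,z)\notin\{a,b,d\}$. Let $d^*$ be the best-ranked member of $D$. Its rank exceeds $r$ with probability at most $(1-L/M)^{r-2}=o(1)$.

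Condition on $d^*=d$. If $c(d)\notin D$, its rank is still uniform. If $c(d)\in D$, it is uniform among the ranks occupied by $D$ other than the best one. In either case, its rank is at most $L$ with probability at most $L/(M-2)=o(1)$. ∎

**The general bound.** Let $2\le j\le k$. By Lemma 2, with probability $1-o(1)$ the set $\{a_1,\dots,a_j\}$ contains no quiet pair. At most one member of such a set has no arc to another member, and $a_1$ is uniform in the set. By Lemma 3 and a union bound, some $(a_1,a_i)$ with $i\le j$ is therefore valuable with probability at least $(1-o(1))(1-1/j)$. This event depends only on the ranking.

A valuable pair makes the left side of (3) at least $g=v_r-v_L$. Let $J$ be the largest $j\le k$ with $T(v_1-v_j)<g$. Since $J$ depends only on $v$,
$$\mu\ge(1-o(1))\,\mathbb E[1-1/J].$$

The variable $g=\sum_{i=r}^{L-1}E_i/i$ has mean $(1-o(1))\ln M$ and bounded variance. It is independent of $v_1-v_j$. By (1) and the concavity of $1-e^{-t}$, for $2\le j\le k$,
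$$\Pr[J\ge j]=\mathbb E\big[(1-e^{-g/T})^{j-1}\big]\ge q^{j-1}\,\mathbb E\big[\min\{1,g/\ln M\}^{j-1}\big]=(1-o(1))\,q^{j-1}.\tag{4}$$
In the second series of (2), the terms with $j>k$ total at most $q/k$, while the first term is $q/2$. Thus
$$\mu\ge(1-o(1))\Big(1-\frac2k\Big)\Big(1-\frac x{e^x-1}\Big).$$
Choosing $k>4/\varepsilon$ proves the first claim.

**Majoritarian mechanisms.** Let $P_b=\{a\ne b:W(a,b)=\emptyset\}$. For $a\in P_b$, an outcome in $\{a,b\}$ stays in $\{a,b\}$ when humans switch from $b$ to $a$.

Since $N\ge3$, we can split the humans into four blocks, possibly empty, each of size less than $N/2$. Take $c_1<\dots<c_4$ in $P_b$. For $I\subseteq[4]$, let $z^I$ be the profile in which block $i$ votes for $c_i$ if $i\in I$, and for $b$ otherwise.

We claim that $F(z^I)=b$. For $|I|\le1$, arm $b$ has a majority. For $|I|\ge2$, induction gives $F(z^I)\in\{b,c_i\}$ for every $i\in I$, which forces $F(z^I)=b$.

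The profile $z^{[4]}$ does not depend on $b$, so each set of four arms lies in at most one $P_b$. Counting as in Kővári et al. (1954), we get $\sum_b\binom{|P_b|}4\le\binom M4$. Hölder's inequality then gives $\sum_b|P_b|\le3M+M^{7/4}$.

Hence $(a_1,a_2)$ is an arc with probability $1-o(1)$. Lemma 3 and (4) give $\mu\ge(1-o(1))\Pr[J\ge2]\ge(1-o(1))q$. ∎

### C Proof of Theorem 2

Put $V(a,b)=W(a,b)\cup W(b,a)$.

**Lemma 4.** *For every arm $a$ and integer $s\ge0$, at most $4s+2$ arms $b\ne a$ have $|V(a,b)|\le s$.*

*Proof.* Suppose there are more. On these arms, join $b$ to each member of $V(a,b)$. Every subgraph has average degree at most $2s$, so the graph is $(2s+1)$-colorable. It therefore has an independent set $\{b,c,d\}$.

Restrict the votes to $\{a,b,c,d\}$. By Pareto efficiency, the outcome also lies in this set. Independence then gives the following rule: for $y\in\{b,c,d\}$, switching votes between $a$ and $y$ does not change whether the outcome lies in $\{a,y\}$.

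Let $m_y(n)$ indicate whether $y$ wins when $n$ humans vote for $y$ and the rest vote for $a$. Then $m_y(0)=0$. Take blocks of any sizes $i+j+k=N$, and let $H(y_1,y_2,y_3)\in\{y_1,y_2,y_3\}$ be the outcome when they vote for $y_1,y_2,y_3$. Suppose $H(b,c,d)=b$; the other two cases are symmetric. The rule gives, in turn:

1. $H(a,c,d)\in\{a,b\}$, so $H(a,c,d)=a$.
2. $H(a,a,d)\in\{a,c\}$ and $H(a,c,a)\in\{a,d\}$, so both equal $a$.
3. $H(b,a,d)$ lies in $\{a,b\}$ by step 2. It lies outside $\{a,c\}$ because $H(b,c,d)=b$. So it equals $b$.
4. $H(b,a,a)\notin\{a,d\}$ by step 3, so it equals $b$.

By steps 2 and 4, $m_b(i)+m_c(j)+m_d(k)=1$. This contradicts Lemma 1. ∎

Form a tournament by orienting each pair $a\to b$ so that $|W(a,b)|\ge|V(a,b)|/2$. By Lemma 4, at most $8s+2$ out-neighbors $b$ of $a$ have $|W(a,b)|\le s$. So for $0<p<1$,
$$\sum_{b:\,a\to b}(1-p)^{|W(a,b)|}\le\sum_{s\ge0}p(1-p)^s(8s+2)\le\frac8p.\tag{5}$$

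Generate the ranking from independent uniform labels $\xi_a\in[0,1]$, with larger labels better. Put $k=K_\ell(v)$ and $p=\ell/(2M)$, and call an arm *low* if its label is at most $p$. By (3), the reward function is manipulable unless one of the following three events occurs.

*(i) More than $\ell$ arms are low.* By Chebyshev's inequality, this has probability at most $2/\ell$.

*(ii) The best arm has no out-neighbor among the best $k$ arms.* A tournament has at most one sink, so this has probability at most $1/k$.

*(iii) The best arm $a$ has an out-neighbor, and for its best out-neighbor $b$ the set $W(a,b)$ has no low arm.* Condition on $a$, and let $d_a$ be its out-degree. Then $b$ is uniform among the out-neighbors. Given also $b$, $\xi_a$ and $\xi_b$, the other labels are independent, and each is uniform on $[0,\xi_a]$ or $[0,\xi_b]$. So each is low with probability at least $p$. By (5), the conditional probability of (iii) is at most $\min\{1,8/(pd_a)\}$.

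Any $i$ arms span $\binom i2$ edges of the tournament, so the $i$-th smallest out-degree is at least $(i-1)/2$. Averaging over $a$, event (iii) has probability at most
$$\frac1M+\frac1M\sum_{i=1}^{M-1}\min\Big\{1,\frac{32M}{\ell i}\Big\}\le\frac1M+\int_0^1\min\Big\{1,\frac{32}{\ell t}\Big\}\,dt=O\Big(\frac{\ln(2\ell)}\ell\Big).$$
Adding the three bounds proves the theorem. ∎

### D Proof of Theorem 3

For a set $S$ of three arms, let $\kappa_S$ be the maximum of $F_c(a,z)-F_c(b,z)$ over $z\in S^{N-1}$ and orderings $(a,b,c)$ of $S$. On $S^N$, a switch between two arms thus changes the probability of the third by at most $\kappa_S$.

**From $\kappa_S$ to manipulation.** Suppose every $\kappa_S$ is at least $\kappa\in(0,1]$. Condition on $v$ and on the set $S=\{a_1,a_2,a_M\}$. With probability at least $1/6$, the ordering $(a_1,a_2,a_M)$ attains $\kappa_S$.

By Pareto efficiency, the two lotteries in that maximum are supported on $S$. Switching from $a_1$ to $a_2$ therefore raises the expected reward of the robot's pull by at least $\kappa(v_2-v_M)-(v_1-v_2)$. It costs $T(v_1-v_2)=TE_1$. Hence
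$$\mu\ge\frac16\Pr\big[(T+1)E_1<\kappa(v_2-v_M)\big]=\frac16\Big(1-\prod_{i=2}^{M-1}\Big(1+\frac{\kappa}{i(T+1)}\Big)^{-1}\Big).$$
Since $\ln(1+t)\ge t/2$ on $[0,1]$, this is $\Omega(\min\{1,\kappa x\})$. It remains to bound $\kappa_S$ from below. Name the arms of $S$ as $1,2,3$.

**Far from random dictatorship.** Put $\eta=N\kappa_S$. Let $m_c(n)$ be the value of $F_c$ at some fixed profile in $S^N$ with $n$ votes for $c$. Then $m_c(0)=0$, $m_c(N)=1$, and $|F_c(z)-m_c(n_c(z))|\le\eta$ on $S^N$. It follows that
$$|m_1(i)+m_2(j)+m_3(k)-1|\le3\eta\qquad\text{whenever }i+j+k=N.$$
Comparing $(i+k,j,0)$ with $(i,j,k)$ gives $|m_1(i+k)-m_1(i)-m_3(k)|\le6\eta$. Taking $i=0$ gives $|m_1(k)-m_3(k)|\le6\eta$. So $f(n)=m_1(n)-n/N$ satisfies
$$|f(i+k)-f(i)-f(k)|\le12\eta,\qquad f(N)=0.$$

We now use the doubling argument of Hyers (1941). Let $G=\max_n|f(n)|$. Since $|f(n)+f(N-n)|\le12\eta$, some $n\le N/2$ has $|f(n)|\ge G-12\eta$. Then $G\ge|f(2n)|\ge2G-36\eta$, so $G\le36\eta$. The same holds for arms $2$ and $3$. Therefore $\delta\le37\eta$, that is, $\kappa_S\ge\delta/(37N)$.

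**Majoritarian mechanisms.** Describe profiles by their vote counts. If $N=2k+1$, consider $(k,k,1)$. For each arm, one switch between the other two gives one of them a majority. So each arm has probability at most $\kappa_S$, and $\kappa_S\ge1/3$.

If $N=2k\ge4$, name the arms so that $F_1(k,k,0)\le1/2$. At $(k,k-1,1)$, arm $1$ has probability at most $1/2+\kappa_S$. Arms $2$ and $3$ each have probability at most $\kappa_S$, by the previous argument. So $\kappa_S\ge1/6$. ∎

### E Proofs of Theorems 4 and 7

**Profitable deviations.** Consider minimax. Let $a$ be a human's best arm, and let $m$ be the smallest ballot of the others. If $m\ge a$, voting for $a$ earns the largest possible payoff. If $m<a$, it yields outcome $m$, and only a ballot below $m$ changes this. Hence
$$\text{a profitable deviation pulls only arms below }m,\text{ and }m<a.\tag{6}$$
Such a deviation earns at most $(T+1)u(b)$, where $b$ is the best arm with index below $a$. Voting for $a$ earns at least $Tu(a)+v_M$. So manipulation requires one of the best $K_1(v)$ arms to have a smaller index than $a$. Under a random assignment, with probability $1/K_1(v)$ none does.

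Now consider strict plurality, and let $c$ be the outcome when she votes for $a$. If $c=a$, she cannot do better. Otherwise a non-constant sequence leaves $c$ the winner, and a vote for $b$ yields $b$ or $c$. So manipulation requires $K_1(v)\ge2$.

**Proof of Theorem 4.** By (2), it now suffices to show that $\Pr[K_1\ge j]\le q^{j-1}$ for $2\le j<M$. Put $n=j-1$ and $Y=v_j-v_M=\sum_{i=j}^{M-1}E_i/i$. Then
$$\mathbb E[Y^n]=n!\sum_{j\le i_1\le\dots\le i_n<M}\frac1{i_1\cdots i_n}\le n!\sum_{2\le i_1<\dots<i_n<M}\frac1{i_1\cdots i_n}\le\Big(\sum_{i=2}^{M-1}\frac1i\Big)^n\le(\ln M)^n.$$
The first inequality uses the injection that replaces $i_t$ by $i_t-(n-t)$.

Let $\phi(t)=1-e^{-t/T}$. The function $y\mapsto\phi(y^{1/n})^n$ has derivative $(\phi(t)/t)^{n-1}\phi'(t)$, where $t=y^{1/n}$. This derivative is positive and decreasing, so the function is increasing and concave. By (1) and Jensen's inequality,
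$$\Pr[K_1\ge j]=\mathbb E[\phi(Y)^n]\le\phi(\ln M)^n=q^{j-1}.\qquad∎$$

**Proof of Theorem 7.** Anonymity and Pareto efficiency are immediate. For any arms $a<b$, let $n=\lfloor N/2\rfloor$ humans vote for $b$ and the rest for $a$. The probability of $b$ falls short of $n/N$ by
$$4\delta\,\frac{n(N-n)}{N(N-1)}\ge\delta.$$

A deviation can improve the robot's pull only when the human is in the sampled pair, which has probability $8\delta/N$. As in (6), such a deviation never pulls her best arm. It costs at least $TE_1$, and improves the robot's pull by at most $v_2-v_M$. Since $\Pr[E_1<t]\le t$,
$$\mu\le\frac{8\delta}{NT}\,\mathbb E[v_2-v_M]\le\frac{8\delta x}N.\qquad∎$$

### F Proof of Theorem 5

Put $\tau=1/(T+1)$, $\theta=1-\tau$ and $n=M-\ell$. By Rényi's representation, the differences $v_j-v_{n+1}$ for $j\le n$ are the order statistics of $n$ independent exponentials. The variable $K_\ell$ counts those that exceed $\theta$ times their maximum.

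So $\Lambda_n=\mathbb E[1/K_\ell]$ is the probability that, among $n$ independent exponentials, the maximum has the smallest index of all those above this threshold. Summing over its index, and writing its value as $-\ln s$, gives
$$\Lambda_n=\int_0^1\sum_{j=1}^n(1-s^\theta)^{j-1}(1-s)^{n-j}\,ds=\int_0^1\frac{(1-s)^n-(1-s^\theta)^n}{s^\theta-s}\,ds.$$

The range $s>n^{-1/2}$ contributes at most $n(1-n^{-1/2})^{n-1}$, which decays faster than any power of $n$. On the remaining range, $s^\theta-s=(1-o(1))s^\theta$ uniformly. Furthermore,
$$\int_0^1s^{-\theta}(1-s)^n\,ds=\frac{\Gamma(\tau)\Gamma(n+1)}{\Gamma(n+1+\tau)}\sim\Gamma(\tau)n^{-\tau},\qquad \int_0^\infty s^{-\theta}e^{-ns^\theta}\,ds=O(n^{-1/T}).$$
The range $s>n^{-1/2}$ is also negligible in the first of these integrals, and the second bounds the subtracted term. Hence $\Lambda_n\sim\Gamma(\tau)n^{-\tau}$.

By Theorem 4, minimax has $1-\mu\ge\Lambda_{M-1}$. By Theorem 2 with $\ell=\lceil M^{3/4}\rceil$, every mechanism in the class has
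$$1-\mu\le\Lambda_{M-\ell}+O(M^{-3/4}\ln M).$$
Since $\tau\le1/2$, both bounds are $(1+o(1))\Gamma(\tau)M^{-\tau}$. ∎

### G Proof of Theorem 6

Let $M=3$, and let the mechanism be anonymous, unanimous and deterministic. If every $W(a,b)$ were empty, whether an arm wins would depend only on its number of votes. Together with unanimity, this contradicts Lemma 1. So $c\in W(a,b)$ for some ordering $(a,b,c)$ of the arms. This ordering is the ranking with probability $1/6$, and (3) gives
$$\mu\ge\frac16\Pr[TE_1<E_2/2]=\frac1{6(2T+1)}.$$

Under minimax, (6) forces $a=3$, $m=2$ and a vote for arm $1$. This deviation is profitable exactly when $T(u(3)-u(1))<u(1)-u(2)$. So only the ranking $(3,1,2)$ contributes, and minimax attains the bound.

Finally, let $N=3$ and let the mechanism be anonymous and majoritarian. Let $p$ be its lottery when the three votes differ. Consider a human with ranking $(a,b,c)$ who faces votes for $b$ and $c$. Voting for $b$ secures $b$, and this is profitable when
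$$p_c\,E_2/2>(T+p_a)E_1.$$
That event has probability $p_c/(p_c+2p_a+2T)$. For the two rankings with worst arm $c$, the denominators average to $2T+1$. By convexity,
$$\mu\ge\frac16\sum_c\frac{2p_c}{2T+1}=\frac1{6T+3}.\qquad∎$$
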